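\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T^s_m(B)}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Stability of Optimal Transport Maps\\ in Gaussian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a target measure determines the optimal transport map from an infinite-dimensional Gaussian reference. The maps range over a ball of the weighted class $\mathcal W^s$ of Jin, Chan and Ghosh and may be discontinuous. For $1\le p\le2$ we find, up to constants, the largest $L^p$ distance between two such maps whose targets are within Wasserstein distance $\delta$. In $L^2$, under a coordinatewise moment bound of any order above two, it is $\delta^{s/(2s+1)}$ for $s<1$, $\delta^{1/3}(\log(1/\delta))^{1/6}$ for $s=1$, and $\delta^{1/3}$ for $s>1$. The one-third law of finite-dimensional transport therefore survives exactly when $s>1$. No moment bound is needed for $p<2$. The upper bound comes from an infinite-dimensional reverse Poincar\'e inequality, and the lower bound from pairs of Poisson quantizers. The same modulus gives the exact order of the cylindrical approximation error without input regularity, and of the minimax risk under paired sampling.
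\end{abstract}

\section{Introduction}
\label{sec:intro}

A distribution on a function space is often stored as a map that turns Gaussian draws into draws from that distribution. The distribution itself is seldom known exactly. A posterior moves when the data or the forward solver change, and a fitted generative model matches its target only up to some Wasserstein error. If the optimal transport map is to serve as a representation, one needs to know how such errors are passed on to it.

Let $\gamma$ be a Gaussian measure with Cameron--Martin space $\mathcal H$. For the Cameron--Martin cost, optimal maps from $\gamma$ are of the form $T=I+\nabla\phi$ with $\phi$ a $1$-convex potential \citep{FU04}. In their work on estimation from paired data, \citet{JCG26} measure the regularity of such a map by
\[
\|T\|_{\mathcal W^s}^2=\sum_{k\ge1}k^{2s}\|u_k\|_{L^2(\gamma)}^2,
\]
where $u_k$ is the $k$th Cameron--Martin coordinate of $T-I$. We put a different question to this class. If two optimal maps lie in a fixed $\mathcal W^s$ ball and their targets are $\delta$-close in $W_2$, how far apart can the maps be?

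In a fixed finite dimension, with bounded targets, the answer is known to be of order $\delta^{1/3}$. The constants in those estimates depend on the dimension, so the estimates do not pass to function spaces. The norm $\|T\|_{\mathcal W^s}$ may also look too weak to replace a bound on the dimension. It contains no derivative of $T$, and \citet{JCG26} show by example that the leading outputs of a map in the ball can depend strongly on remote inputs.

We show that the norm is sufficient, and we find the exact modulus. Suppose that the coordinates $u_k$ have a bounded moment of some order above two. Then
\begin{equation}
\label{eq:intro}
\sup_{W_2(T_\#\gamma,\widetilde T_\#\gamma)\le\delta}\|T-\widetilde T\|_{L^2(\gamma;\mathcal H)}
\asymp
\begin{cases}
\delta^{s/(2s+1)},&s<1,\\
\delta^{1/3}\big(\log(1/\delta)\big)^{1/6},&s=1,\\
\delta^{1/3},&s>1,
\end{cases}
\end{equation}
as $\delta\to0$. Without the moment condition the supremum does not tend to zero. In $L^p$ with $p<2$ we obtain the exact modulus over all optimal maps in the ball.

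Two mechanisms compete in \eqref{eq:intro}. The first is finite-dimensional: a small change of the target can move a surface across which the map jumps. The second needs many coordinates. In dimension $K$ there are two $1$-convex potentials with gradients of size $r$ that, on a set of constant probability, differ by only $r^2/K$ while their gradients differ by $r$. The ball allows $r\asymp K^{-s}$, so a change of size $K^{-2s-1}$ in the potential can produce a change of size $K^{-s}$ in the map. At $s=1$ all dyadic values of $K$ contribute equally, which produces the logarithm.

The modulus also governs two statistical quantities. At $\delta=d^{-s}$ it is the worst-case error of approximation by maps that use $d$ coordinates. Thus convexity of the potential controls the dependence on discarded inputs, with no separate assumption. At $\delta=(\log N)^{-s-1/2}$ it is the minimax risk from $N$ paired observations. The bound previously available for the ball was the lower bound $N^{-s/(2s+1)}$ of \citet{JCG26}. We also give a condition on the target that places its map in the ball. It covers posteriors with a Lipschitz log-likelihood.

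Stability estimates for irregular maps have been developed on $\R^d$. \citet{DM23} first bound the potentials, and then pass to the maps by a reverse Poincar\'e inequality for differences of convex functions. The sharp $W_2^{1/3}$ estimate for uniform sources on convex bodies is due to \citet{OAI26}, where sharpness is shown with three atoms. \citet{LM26} prove that potentials are Lipschitz in $W_2$ for uniformly log-concave sources, with a dimension-free constant. \citet{Ruan26} obtains linear stability of potentials and the sharp exponent $1/3$ for strongly log-concave sources. \citet{WW26} treat all isotropic log-concave sources and show that the best constant over these sources has order between $d^{1/3}$ and $d^{2/3}$. Dimension-free estimates for maps are available when one map is Lipschitz \citep{Gigli11}, or under regularity conditions on the densities \citep{FN14}. We know of no earlier sharp H\"older estimate for discontinuous optimal maps in infinite dimensions.

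We follow the two-step plan of \citet{DM23} and take the first step from \citet{LM26}. Clipping the difference of the potentials before integrating by parts is an idea used by \citet{WW26}, who adapt it from \citet{Ruan26}. The thin third branch in our examples is in the spirit of the three-atom construction, and random codebooks are classical in quantization \citep{Zador82}. The new ingredients are a soft thresholding of the displacement at levels matched to the weights, and the use of two quantizers on each of many scales in place of two atoms.

Logarithmic rates occur elsewhere in infinite-dimensional estimation. \citet{PI25} obtain one for bi-Lipschitz optimal maps on a Sobolev ellipsoid from unpaired samples. \citet{AGM24} and \citet{Liu26} study Lipschitz operators under Gaussian and product measures, and our count of Hermite indices is of the kind used in the former. These results assume regularity of the map in its input, which we do not.

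Section~\ref{sec:setup} defines the classes and the modulus. Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:lower} shows that it is attained. Section~\ref{sec:stat} treats approximation and estimation. Section~\ref{sec:examples} describes targets to which the results apply, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the Supplementary Material, which follows the references.

\section{Setup and regularity classes}
\label{sec:setup}

Section~\ref{subsec:maps} fixes coordinates and the notion of a transport map. Section~\ref{subsec:class} introduces the class and the modulus that appear in the main theorems.

\subsection{Gaussian reference and transport maps}
\label{subsec:maps}

\textbf{Notation.} We work in the standardized eigen-coordinates $z=(z_k)_{k\ge1}$ of the reference. Thus $\gamma$ is the standard Gaussian product measure on $\R^{\mathbb N}$, and $\mathcal H=\ell^2$ with norm $|\cdot|$. The $n$-dimensional marginal is $\gamma_n$, and $\varrho$ is the standard normal density. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ or $L^p(\gamma;\mathcal H)$, and $\E[X;A]$ for $\E[X\one_A]$. The distance $W_2$ is defined by the cost $|z-z'|^2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the parameters $s,B,p,m$ below and, where there is noise, on its level.

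\begin{definition}
\label{def:map}
A function $\phi$ in the Gaussian Sobolev space $\mathbb D^{1,2}(\gamma)$ is $1$-convex if, for every $n$ and almost every $(z_k)_{k>n}$, the function
\[
(z_1,\dots,z_n)\longmapsto\phi(z)+\tfrac12\textstyle\sum_{k\le n}z_k^2
\]
agrees almost everywhere with a convex function. We then call $T=I+\nabla\phi$ a transport map and write $u=\nabla\phi$, $u_k=\partial_k\phi$.
\end{definition}

Every $\mathcal H$-convex potential in $\mathbb D^{1,2}(\gamma)$, in the sense of \citet{JCG26}, has this property. If $\pi\ll\gamma$ and $W_2(\gamma,\pi)<\infty$, the optimal map from $\gamma$ to $\pi$ is a transport map \citep{FU04}. Our upper bounds hold for all transport maps. The maps in our lower bounds are gradients of convex functions on finitely many coordinates and the identity on the others, so they are optimal.

Put $\phi_n=\E[\phi\mid z_1,\dots,z_n]$ and $T_n=I+\nabla\phi_n$. Averaging preserves convexity, so $\phi_n$ is $1$-convex. Moreover $\partial_k\phi_n=\E[u_k\mid z_1,\dots,z_n]$ for $k\le n$, and $\phi_n\to\phi$ in $\mathbb D^{1,2}(\gamma)$. If $\phi=\sum_\alpha c_\alpha H_\alpha$ is the expansion in orthonormal Hermite polynomials, then
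\begin{equation}
\label{eq:hermite}
\|u_k\|_2^2=\sum_\alpha c_\alpha^2\alpha_k,
\qquad
\|T\|_{\mathcal W^s}^2=\sum_\alpha c_\alpha^2w_s(\alpha),
\qquad
w_s(\alpha):=\sum_kk^{2s}\alpha_k .
\end{equation}

\subsection{Regularity class and the modulus}
\label{subsec:class}

\begin{definition}
\label{def:class}
For $s,B>0$ and $2\le m\le\infty$, let $\cT$ be the set of transport maps with
\[
\|T\|_{\mathcal W^s}\le B,\qquad\sup_{k\ge1}\|u_k\|_m\le B .
\]
\end{definition}

For $m=2$ the second condition follows from the first, so $\mathcal T_2^s(B)$ consists of all transport maps in the ball $\mathcal W^s(B)$. For finite $m$, and up to a change of $B$, the second condition says that the one-dimensional marginals of the target have bounded $m$th moments. By Jensen's inequality, $T\in\cT$ implies $T_n\in\cT$.

\begin{ass}
\label{ass:pm}
The exponents satisfy $1\le p\le2\le m\le\infty$ and $p<m$.
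\end{ass}

Within these ranges only the pair $p=m=2$ is excluded. The assumption is in force throughout, except in Proposition~\ref{prop:fail}, which treats that pair.

\begin{definition}
\label{def:omega}
Let $p_s:=(4s+2)/(3s)$. For $\delta>0$ put
\[
\omega(\delta):=
\begin{cases}
\delta^{s/(2s+1)},&p<p_s,\\
\delta^{2/(3p)}\big(\log(e+1/\delta)\big)^{(2s-1)/(4s+2)},&p=p_s,\\
\delta^{2/(3p)},&p>p_s .
\end{cases}
\]
\end{definition}

The power of $\delta$ is always the smaller of $s/(2s+1)$ and $2/(3p)$. Since $p\le2$, the last two cases occur only for $s\ge1$. For each fixed $a>0$ we have $\omega(a\delta)\asymp\omega(\delta)$.

\section{Stability analysis}
\label{sec:upper}

Section~\ref{subsec:pot} bounds the distance between potentials by the distance between targets. Section~\ref{subsec:rp} bounds the distance between maps by the distance between potentials. The whole loss of exponent occurs in the second step.

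\subsection{Stability of the potentials}
\label{subsec:pot}

We use Theorem~1.1 of \citet{LM26} for the standard Gaussian measure. It states that, for every $n$ and all convex $\Phi,\widetilde\Phi:\R^n\to\R$ with gradients in $L^2(\gamma_n)$,
\begin{equation}
\label{eq:LM}
\operatorname{Var}_{\gamma_n}(\Phi-\widetilde\Phi)\le W_2\big((\nabla\Phi)_\#\gamma_n,(\nabla\widetilde\Phi)_\#\gamma_n\big)^2 .
\end{equation}

\begin{lemma}
\label{lem:pot}
Let $T=I+\nabla\phi$ and $\widetilde T=I+\nabla\tilde\phi$ be transport maps with $\E\phi=\E\tilde\phi$. Then $\|\phi-\tilde\phi\|_2\le W_2(T_\#\gamma,\widetilde T_\#\gamma)$.
\end{lemma}

\begin{proof}
Projection onto the first $n$ coordinates does not increase $W_2$. The projection of $T_{n\#}\gamma$ is therefore within $\|T_n-T\|_2$ of that of $T_\#\gamma$, and likewise for $\widetilde T$. By \eqref{eq:LM} and the triangle inequality,
\[
\|\phi_n-\tilde\phi_n\|_2\le W_2(T_\#\gamma,\widetilde T_\#\gamma)+\|T_n-T\|_2+\|\widetilde T_n-\widetilde T\|_2 .
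\]
Let $n\to\infty$.
\end{proof}

\subsection{A reverse Poincar\'e inequality}
\label{subsec:rp}

For $\tau\ge0$ let $S_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$ denote soft thresholding. The next estimate concerns a single coordinate.

\begin{lemma}
\label{lem:line}
Let $\phi,\tilde\phi$ be $1$-convex with gradients $u,\tilde u$. For $k\ge1$, $\tau\ge0$ and $t>0$,
\[
\E\big[(S_\tau u_k-S_\tau\tilde u_k)^2;\ |\phi-\tilde\phi|<t\big]\le2tA_k(\tau),
\qquad
A_k(\tau):=\sum_{v=u_k,\,\tilde u_k}\E\big[1+|z_kv|;\ |v|>\tau\big].
\]
\end{lemma}

At $\tau=0$ each coordinate that moves costs a constant, and the sum over $k$ is of the order of the dimension. A positive threshold charges a coordinate only where its displacement is large. The weights $k^{2s}$ make this a rare event for large $k$, and a suitable choice of thresholds gives the following inequality.

\begin{theorem}
\label{thm:rp}
Let $T=I+\nabla\phi$ and $\widetilde T=I+\nabla\tilde\phi$ belong to $\cT$, and let $\delta>0$. If $\|\phi-\tilde\phi\|_2\le\delta$, then
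\[
\|T-\widetilde T\|_p\le C\,\omega(\delta).
\]
\end{theorem}

The lemma and the theorem are proved in Section~\ref{sup:rp}. Together with Lemma~\ref{lem:pot}, the theorem gives the stability estimate.

\begin{corollary}
\label{cor:stab}
If $T,\widetilde T\in\cT$ and $W_2(T_\#\gamma,\widetilde T_\#\gamma)\le\delta$, then $\|T-\widetilde T\|_p\le C\omega(\delta)$.
\end{corollary}

\begin{rem}
The Brenier maps from $\gamma_d$ to targets on $\R^d$ with a bounded $m$th moment lie in $\mathcal T^2_m(B)$ for some $B$ depending on $d$, $m$ and the bound. For a finite-dimensional Gaussian source, the $L^2$ exponent $1/3$ thus holds for unbounded targets, and it does not deteriorate as $m\downarrow2$.
\end{rem}

\section{Lower bound and the sharp modulus}
\label{sec:lower}

Section~\ref{subsec:family} constructs a family of potentials whose values depend weakly on a scalar parameter and whose gradients depend strongly on it. Section~\ref{subsec:sharp} uses the family to show that Corollary~\ref{cor:stab} cannot be improved.

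\subsection{Construction of the extremal family}
\label{subsec:family}

The map sending a point to its nearest neighbor in a discrete set $\Pi$ has the $1$-convex potential $-\frac12\dist(\cdot,\Pi)^2$. If $\Pi$ is a Poisson process on $\R^K$, this distance has relative fluctuations of order $1/K$, while the direction to the nearest point is uniform. Two independent processes therefore give close potentials with very different gradients.

\begin{lemma}
\label{lem:pair}
Let $K\ge2$, $0<r\le1$, $0<\eta\le\frac14$ and $t=\eta r^2/K$. There are $1$-convex, $\sqrt2\,r$-Lipschitz functions $f_0,f_1$ on $\R^K$ whose difference $\Delta=f_0-f_1$ satisfies
\begin{enumerate}
\item[(a)] $\gamma_K(|\Delta|\le tv)\le C\eta(1+v^2)$ for every $v\ge0$;
\item[(b)] $\gamma_K\big(\frac7{16}t<|\Delta|<\frac9{16}t,\ |\nabla\Delta|\ge r\big)\ge c\eta$.
\end{enumerate}
The constants are absolute.
\end{lemma}

We take the maximum of $f_0$, $f_1$ and a third branch $\frac12(f_0+f_1+tv)$, which is active where $|\Delta|<tv$. Raising $v$ from $\frac7{16}$ to $\frac9{16}$ changes the gradient by at least $r/2$ on the event in (b). Summing such functions over dyadic blocks of coordinates gives the family.

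\begin{proposition}
\label{prop:switch}
For all sufficiently small $\delta>0$ there are an integer $n\le2\delta^{-1/(2s+1)}$ and a Lipschitz function $F(x,v)$ of $x=(z_2,\dots,z_n)$ and $v\in\R$ with the following properties. Here $F_v$ is the right derivative in $v$, and norms are taken in $x$.
\begin{enumerate}
\item[(i)] $F(x,v)+\frac12|x|^2$ is jointly convex, and $0\le F_v\le\delta^{1/(2s+1)}$.
\item[(ii)] For every $v$, $\sum_{k=2}^nk^{2s}(\partial_kF(x,v))^2\le2^{2s+1}$ for almost every $x$.
\item[(iii)] $\|F_v(\cdot,v)\|_2^2\le C\delta^2(1+v^4)$ for $v\ge0$.
\item[(iv)] $\|\nabla_xF(\cdot,v)-\nabla_xF(\cdot,v')\|_p\ge c\,\omega(\delta)$ whenever $v\le\frac7{16}$ and $v'\ge\frac9{16}$.
\end{enumerate}
\end{proposition}

Both statements are proved in Section~\ref{sup:family}.

\subsection{Statement of the sharp bound}
\label{subsec:sharp}

\begin{theorem}
\label{thm:main}
For $0<\delta\le1$,
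\[
\sup\Big\{\|T-\widetilde T\|_p:\ T,\widetilde T\in\cT,\ W_2(T_\#\gamma,\widetilde T_\#\gamma)\le\delta\Big\}\ \asymp\ \omega(\delta).
\]
The order is attained by smooth maps with bounded displacement that involve finitely many coordinates and have targets equivalent to $\gamma$.
\end{theorem}

For the lower bound, the parameter $v$ is driven by the coordinate $z_1$ on an interval that the map collapses to a point. Reflecting this interval changes the map by the amount in (iv), but it changes the target only by the amount in (iii). Section~\ref{sup:main} gives the details. By Lemma~\ref{lem:pot}, the same examples show that Theorem~\ref{thm:rp} is sharp.

The reflection argument also shows that the case excluded by Assumption~\ref{ass:pm} has no modulus.

\begin{proposition}
\label{prop:fail}
For all $s,B>0$ there is $c>0$ such that, for every $\delta>0$, some $T,\widetilde T\in\mathcal T^s_2(B)$ satisfy $W_2(T_\#\gamma,\widetilde T_\#\gamma)\le\delta$ and $\|T-\widetilde T\|_2\ge c$.
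\end{proposition}

\section{Cylindrical approximation and minimax rates}
\label{sec:stat}

This section applies Theorem~\ref{thm:rp} and Proposition~\ref{prop:switch} to the approximation and estimation problems of \citet{JCG26}. Neither result depends on \eqref{eq:LM}.

\subsection{Approximation without an input index}

Theorem~5.1 of \citet{JCG26} bounds $\|T-T_d\|_2$ under a second condition, on weighted second derivatives of $\phi$. Their Section~S2.1 shows that without it the error can be as large as $d^{-s/2}$. The next theorem gives the true order.

\begin{theorem}
\label{thm:cyl}
Let $\mathcal S_d$ be the set of maps $S$ for which $S-I$ is a function of $z_1,\dots,z_d$. For $d\ge1$,
\[
\sup_{T\in\cT}\|T-T_d\|_p\ \asymp\ \sup_{T\in\cT}\ \inf_{S\in\mathcal S_d}\|T-S\|_p\ \asymp\ \omega(d^{-s}).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:hermite}, $\|\phi-\phi_d\|_2^2\le\sum_{k>d}\|u_k\|_2^2\le B^2d^{-2s}$. Since $T_d\in\cT\cap\mathcal S_d$, Theorem~\ref{thm:rp} gives the upper bounds.

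The middle quantity is nonincreasing in $d$, so for the lower bound we may take $d$ large. Apply Proposition~\ref{prop:switch} with $\delta=d^{-s}$, so that $n\le d$, and put $\phi=\beta F(x,|z_{d+1}|)$ with $0<\beta\le1$. By (i)--(iii), its map lies in $\mathcal T_\infty^s(B)$ if $\beta$ is a small enough constant. Replacing $z_{d+1}$ by an independent copy $z'$ leaves $S-I$ unchanged for $S\in\mathcal S_d$. Hence
\[
2\|T-S\|_p\ge\beta\big(\E|\nabla_xF(x,|z_{d+1}|)-\nabla_xF(x,|z'|)|^p\big)^{1/p}\ge c\,\omega(\delta),
\]
where we used (iv) on the event $\{|z_{d+1}|\le\frac7{16},\ |z'|\ge\frac9{16}\}$.
\end{proof}

In $L^2$ the order is $d^{-s^2/(2s+1)}$ for $s<1$ and $d^{-s/3}$ for $s>1$.

\subsection{Estimation from paired observations}

In the paired model one observes
\begin{equation}
\label{eq:data}
Z^{(i)},\qquad Y^{(i)}=T(Z^{(i)})+\sigma\xi^{(i)},\qquad i=1,\dots,N,
\end{equation}
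where all $Z^{(i)}$ and $\xi^{(i)}$ are independent with law $\gamma$.

\begin{theorem}
\label{thm:minimax}
Fix $\sigma\ge0$. For all sufficiently large $N$,
\[
\inf_{\widehat T}\ \sup_{T\in\cT}\E_T\|\widehat T-T\|_p\ \asymp\ \omega\big((\log N)^{-s-1/2}\big),
\]
where $\widehat T$ ranges over the estimators based on \eqref{eq:data}. The rate is attained by an estimator with values in $\cT$.
\end{theorem}

The proof is in Section~\ref{sup:minimax}. In $L^1$ the rate is $(\log N)^{-s/2}$ over all transport maps in $\mathcal W^s(B)$. In $L^2$, with $m>2$, it is
\[
(\log N)^{-s/2}\ \ (s<1),\qquad
\frac{(\log\log N)^{1/6}}{(\log N)^{1/2}}\ \ (s=1),\qquad
(\log N)^{-(2s+1)/6}\ \ (s>1).
\]
These rates hold for noiseless data as well. The polynomial rates of \citet{JCG26} thus rely on the limited interactions in their subclasses.

\section{Explicit classes of targets}
\label{sec:examples}

The transport maps in the diagonal, block and bounded-chaos classes of \citet{JCG26} belong to $\mathcal T_4^s(B)$ for a suitable $B$. Their coordinates $u_k$ are Gaussian, bounded, or polynomials of bounded degree. The two-groups maps belong to it for every $s$ below their boundary exponent, because Gaussian--Laplace mixtures have bounded fourth moments. In all these cases the map is explicit. When it is not, membership can be checked from the density of the target.

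\begin{proposition}
\label{prop:fisher}
Let $\pi=f\gamma$ be a probability measure with $\sqrt f\in\mathbb D^{1,2}(\gamma)$, and let $T=I+u$ be the optimal map from $\gamma$ to $\pi$. For every $k$,
\[
\|u_k\|_2^2\le\int(\partial_k\log f)^2\,d\pi .
\]
\end{proposition}

Translations give equality. Formally, this is the five gradients inequality of \citet{DMSV16} with the convex function $v\mapsto v_k^2$. Section~\ref{sup:fisher} derives it from Lemma~\ref{lem:pot} by an argument that works directly in infinite dimensions.

Consider a Gaussian prior on a Hilbert space with covariance eigenvalues $\mu_k\le C_0k^{-2s}$. Let the log-likelihood $\ell$ be $M$-Lipschitz for the Hilbert norm, so that $f\propto e^\ell$ and $\sum_k\mu_k^{-1}(\partial_k\ell)^2\le M^2$. Proposition~\ref{prop:fisher} gives $\|T\|_{\mathcal W^s}^2\le C_0M^2$. Gaussian concentration gives $\|f\|_2\le e^{C_0M^2}$, so the marginals of the posterior have bounded fourth moments. Hence $T\in\mathcal T^s_4(B)$ with $B=B(C_0,M)$, and all our upper bounds apply. The posterior need not be log-concave.

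\section{Discussion}
\label{sec:discussion}

A perturbation of the target, a truncation of the input, and a finite sample each leave the potential uncertain in $L^2$. The amounts are $W_2$, $d^{-s}$ and $(\log N)^{-s-1/2}$. Convexity turns each amount into an error for the map through the same function $\omega$, and one family of examples shows that nothing is lost in any of the three cases.

Some questions are not settled here. We have not treated losses with $p>2$ or non-Gaussian sources. The estimator of Theorem~\ref{thm:minimax} searches a large finite net and uses the class parameters, so it identifies the rate without giving a practical method. Finally, our extremal targets have rough densities. The posteriors of Section~\ref{sec:examples} form a smaller class, and we do not claim that $\omega$ is sharp for them.

\clearpage
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

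\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{sup.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{sup.\arabic{equation}}

\section{Proof of the reverse Poincar\'e inequality}
\label{sup:rp}

\subsection{Proof of Lemma~\ref{lem:line}}

\begin{proof}
Fix all coordinates except $z_k$, which we call $z$. For almost every such choice, $\phi+z^2/2$ and $\tilde\phi+z^2/2$ have convex versions in $z$. Their derivatives are $u_k+z$ and $\tilde u_k+z$, and $u_k,\tilde u_k\in L^2(\gamma_1)$. By Fubini's theorem it suffices to prove the inequality on such a line.

Put $V=S_\tau u_k$. For $z<z'$ we have $u_k(z')\ge u_k(z)-(z'-z)$. Since $S_\tau$ is nondecreasing and $1$-Lipschitz, $V$ satisfies the same inequality, so $V+z$ is nondecreasing. The singular part of the measure $dV$ is therefore nonnegative. Its density is the pointwise derivative of $V$, which is at least $-1$ and vanishes almost everywhere on $\{V=0\}$. Thus $dV\ge-\one_{\{|u_k|>\tau\}}dz$, and
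\[
d(V\varrho)=\varrho\,dV-zV\varrho\,dz\ \ge\ -\one_{\{|u_k|>\tau\}}(1+|zu_k|)\varrho\,dz .
\]
So $V\varrho$ has finite negative variation, and hence limits at $\pm\infty$ in the extended reals. Both limits are zero because $V\varrho$ is integrable. The positive and negative variations are then equal, and
\[
\int|d(V\varrho)|\le2\int_{\{|u_k|>\tau\}}(1+|zu_k|)\varrho\,dz .
\]
The same holds for $\widetilde V=S_\tau\tilde u_k$.

Let $\chi$ be $\phi-\tilde\phi$ clipped to $[-t,t]$. It is locally Lipschitz, with derivative $(u_k-\tilde u_k)\one_{\{|\phi-\tilde\phi|<t\}}$ almost everywhere. We also have $(V-\widetilde V)^2\le(u_k-\tilde u_k)(V-\widetilde V)$, again because $S_\tau$ is nondecreasing and $1$-Lipschitz. Integration by parts, with vanishing boundary terms, gives
\[
\int_{\{|\phi-\tilde\phi|<t\}}(V-\widetilde V)^2\varrho\,dz
\le\int\chi'(V-\widetilde V)\varrho\,dz
\le t\int|d(V\varrho)|+t\int|d(\widetilde V\varrho)| .\qedhere
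\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rp}}

\begin{proof}
Since $\|T-\widetilde T\|_p\le2B$, we may assume $\delta\le1$. Put $\psi=\phi-\tilde\phi$ and $a_k^2=\|u_k\|_2^2+\|\tilde u_k\|_2^2$, so that $\sum_kk^{2s}a_k^2\le2B^2$. Define
\[
\kappa=\tfrac32p-2\in[-\tfrac12,1],\qquad
\lambda_0=\delta^{s/(2s+1)},\qquad
n=\lceil\lambda_0^{-1/s}\rceil,\qquad
\Lambda=\max\{1,n^{1-\kappa s}\},
\]
and $J=\log(e+1/\delta)$. The three cases of Definition~\ref{def:omega} are $\kappa s<1$, $\kappa s=1$ and $\kappa s>1$. In each of them $\lambda_0\le\omega(\delta)$. The coordinates $k>n$ contribute at most $2Bn^{-s}\le2B\lambda_0$ to $\|T-\widetilde T\|_p$. It remains to bound
\[
G:=\Big(\sum_{k\le n}(u_k-\tilde u_k)^2\Big)^{1/2}.
\]

\emph{Reduction to an integral over levels.} For each $\lambda>\lambda_0$ we will choose thresholds $\tau_k=\tau_k(\lambda)$ with $\sum_k\tau_k^2\le\lambda^2/16$. Thresholding then moves each of $u$ and $\tilde u$ by at most $\lambda/4$. On $\{G>\lambda\}$ it follows that $\sum_{k\le n}(S_{\tau_k}u_k-S_{\tau_k}\tilde u_k)^2\ge\lambda^2/4$. By Lemma~\ref{lem:line} and Markov's inequality, for every $t>0$,
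\[
\gamma(G>\lambda)\le\gamma(|\psi|\ge t)+8t\lambda^{-2}A(\lambda),
\qquad A(\lambda):=\sum_{k\le n}A_k(\tau_k(\lambda)).
\]
Take $t=\theta\lambda^{p/2}$ with $\theta>0$, and integrate against $p\lambda^{p-1}d\lambda$. This gives
\[
\|G\|_p^p\le\lambda_0^p+\frac{\delta^2}{\theta^2}+8p\,\theta Q,
\qquad Q:=\int_{\lambda_0}^\infty\lambda^{\kappa-1}A(\lambda)\,d\lambda .
\]
Optimizing in $\theta$, we get $\|G\|_p^p\le\lambda_0^p+C(\delta Q)^{2/3}$. We claim that the thresholds can be chosen so that
\begin{equation}
\label{eq:Q}
Q\lesssim\Lambda\quad\text{if }\kappa s\ne1,
\qquad
Q\lesssim J^{1-1/(2s)}\quad\text{if }\kappa s=1 .
\end{equation}
This implies the theorem. If $\kappa s<1$, then $\delta\Lambda\asymp\lambda_0^{2+\kappa}=\lambda_0^{3p/2}$. If $\kappa s>1$, then $\Lambda=1$. If $\kappa s=1$, then $2/(3p)=s/(2s+1)$, so $(\delta J^{1-1/(2s)})^{2/(3p)}=\omega(\delta)$.

To prove \eqref{eq:Q}, set $\nu_k^2=k^{-1-s/2}/(16+32/s)$. Comparison with an integral gives
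\begin{equation}
\label{eq:nu}
\sum_{k\ge k_0}\nu_k^2\le\tfrac1{16}k_0^{-s/2}\qquad\text{for every integer }k_0\ge1 .
\end{equation}

\emph{Levels $\lambda\le1$.} Let $b=\sqrt J$ if $\kappa s=1$, and $b=1$ otherwise. With $K=(b\lambda)^{-1/s}$, take $\tau_k=0$ for $k\le K$ and $\tau_k=\lambda K^{s/4}\nu_k$ for $k>K$. This choice is admissible by \eqref{eq:nu}. For $k\le K$ we have $A_k(0)\le2+2B$. For $k>K$ we use Chebyshev's inequality and $\E|z_kv|\le\|v\|_2\le\|v\|_2^2/\tau_k^2+\tau_k^2$, which give $A_k(\tau_k)\le2a_k^2/\tau_k^2+2\tau_k^2$. Hence
\[
A(\lambda)\lesssim(b\lambda)^{-1/s}+\lambda^2+b^{1/2}\lambda^{-3/2}\sum_{k\le n}k^{1+s/2}a_k^2\,\one\{\lambda>k^{-s}/b\}.
\]
Since $\kappa\le1$, the integral of $\lambda^{\kappa-5/2}$ over $(k^{-s}/b,\infty)$ is at most $2(bk^s)^{3/2-\kappa}$. Therefore
\[
\int_{\lambda_0}^1\lambda^{\kappa-1}A(\lambda)\,d\lambda
\lesssim b^{-1/s}\int_{\lambda_0}^1\lambda^{\kappa-1/s-1}d\lambda+1+b^{2-\kappa}\sum_{k\le n}k^{1-\kappa s}k^{2s}a_k^2 .
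\]
The last sum is at most $2B^2\Lambda$. If $\kappa s\ne1$, the right side is $O(\Lambda)$. If $\kappa s=1$, it is $O(b^{-1/s}J+b^{2-1/s})=O(J^{1-1/(2s)})$.

\emph{Levels $\lambda>1$.} Take $\tau_k=\lambda\nu_k$, which is admissible by \eqref{eq:nu}. Let $v$ be $u_k$ or $\tilde u_k$. Its contribution to $Q$ from these levels is $\E[(1+|z_kv|)X]$, where
\[
X=\int_1^\infty\lambda^{\kappa-1}\one\{\lambda<|v|/\nu_k\}\,d\lambda .
\]
Put $\kappa'=\max\{\kappa,\frac12\}$. Then $X\le2(|v|/\nu_k)^a$ for every $a\ge\kappa'$. Use $a=2$ for the term $X$. For the term $|z_kv|X$, use $a=1$ when $|z_k|\le1/\nu_k$ and $a=\kappa'$ otherwise. We obtain
\[
\E[(1+|z_kv|)X]\le\frac{4\|v\|_2^2}{\nu_k^2}+\frac2{\nu_k}\E\big[|v|^{1+\kappa'}|z_k|;\ |z_k|>1/\nu_k\big].
\]
Assumption~\ref{ass:pm} gives $1+\kappa'<m$. By H\"older's inequality, the bound $\|v\|_m\le B$ and the Gaussian tail, the last term decays faster than any power of $k$. The levels above $1$ therefore contribute at most
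\[
C+C\sum_{k\le n}k^{1+s/2}a_k^2\lesssim\max\{1,n^{1-3s/2}\}\le\Lambda .
\]
When $\kappa s=1$ we have $s\ge1$ and $\Lambda=1\le J^{1-1/(2s)}$. This proves \eqref{eq:Q} in every case.
\end{proof}

\section{Proofs for the extremal family}
\label{sup:family}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
Let $\Pi_0,\Pi_1$ be independent homogeneous Poisson processes on $\R^K$, each with one expected point in a ball of radius $r$. Define
\[
f_0(x)=-\tfrac12\min\{\dist(x,\Pi_0)^2,\,r^2\},
\qquad
f_1(x)=-\tfrac12\min\{\dist(x,\Pi_1)^2,\,2r^2\}.
\]
Each is the maximum of a constant and of functions $-\frac12|x-w|^2$, so it is $1$-convex. Each is $\sqrt2\,r$-Lipschitz. Let
\[
X_1=\int\min\{1,t^2/\Delta^2\}\,d\gamma_K,
\]
and let $X_2$ be the measure in (b). Since $\gamma_K(|\Delta|\le tv)\le(1+v^2)X_1$, it suffices to find a realization with $X_1\le C\eta$ and $X_2\ge c\eta$.

Fix $x$, and put $\varepsilon=r^2/K$ and $U_i=\dist(x,\Pi_i)^2/(2\varepsilon)$. Then $t=\eta\varepsilon$ and
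\[
\Delta(x)/\varepsilon=\min\{U_1,K\}-\min\{U_0,K/2\}.
\]
The variables $U_0,U_1$ are independent with $\Prob(U_i>a)=\exp(-(2a/K)^{K/2})$. Their density is $h^{1-2/K}e^{-h}$, where $h=(2a/K)^{K/2}$. It is at most $1$ everywhere. On $[\frac{K-1}2,\frac K2]$ Bernoulli's inequality gives $h\in[\frac12,1]$, so there the density is at least $1/(2e)$.

If $U_1\ge K$, then $|\Delta(x)|\ge\varepsilon$. Conditioning on $U_0$ and then integrating in $x$, we get
\[
\E X_1\le\eta^2+\int_\R\min\{1,\eta^2/a^2\}\,da\le5\eta .
\]

Next consider the event that $U_0\in[\frac{K-1}2,\frac{K-1}2+\frac14]$ and $U_1-U_0\in(\frac7{16}\eta,\frac9{16}\eta)$. On it both variables lie in $[\frac{K-1}2,\frac K2)$, so it has probability at least $(2e)^{-2}\eta/32$, and neither minimum is truncated. Almost surely on this event, $\nabla f_i(x)$ is the vector from $x$ to the nearest point of $\Pi_i$, with squared length $2\varepsilon U_i\ge r^2/2$. Given $U_0$ and $U_1$, the two directions are independent and uniform. With conditional probability $\frac12$ their inner product is nonpositive, and then $|\nabla\Delta(x)|\ge r$. Integrating in $x$ gives $\E X_2\ge c_0\eta$ with $c_0=(2e)^{-2}/64$.

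Finally, for every realization, Lemma~\ref{lem:line} with $\tau=0$ gives
\[
r^2X_2\le2t\sum_{k\le K}A_k(0)\le2t\big(2K+2\sqrt2\,r\sqrt K\big)\le8tK,
\]
that is, $X_2\le8\eta$. Since $\E[X_2-c_0X_1/10]\ge c_0\eta/2$, some realization satisfies $X_2-c_0X_1/10\ge c_0\eta/2$. For it, $X_2\ge c_0\eta/2$ and $X_1\le10X_2/c_0\le80\eta/c_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:switch}}

\begin{proof}
Let $j_*$ be the largest integer with $2^{j_*(2s+1)}\le1/\delta$, and put $n=2^{j_*+1}-1$. Choose the set of scales
\[
\mathcal J=\{j_*\}\ \text{ if }p<p_s,\qquad
\mathcal J=\{1,\dots,\lfloor j_*/2\rfloor\}\ \text{ if }p=p_s,\qquad
\mathcal J=\{1\}\ \text{ if }p>p_s,
\]
and let $L=|\mathcal J|$. For $j\in\mathcal J$ define
\[
K_j=2^j,\qquad r_j=L^{-1/2}2^{-js},\qquad
\eta_j=\tfrac14(\delta^2L)^{1/3}2^{j(4s+2)/3},\qquad
t_j=\frac{\eta_jr_j^2}{K_j}.
\]
Thus $t_j=\frac14(\delta/L)^{2/3}2^{-j(2s+1)/3}$. We claim that, for small $\delta$,
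\begin{equation}
\label{eq:params}
\sum_j\eta_j\le\tfrac14,\qquad
\sum_jt_j\le\delta^{1/(2s+1)},\qquad
\sum_j\eta_jt_j^2=\frac{\delta^2}{64},\qquad
\sum_j\eta_jr_j^p\asymp\omega(\delta)^p .
\end{equation}
For $p\ne p_s$ the first relation follows from the definition of $j_*$. For $p=p_s$ the sum is at most $\frac14L^{4/3}\delta^{1/3}$, and $L\asymp\log(1/\delta)$. For the second, $\sum_jt_j\lesssim\delta$ when $p<p_s$. Otherwise $s\ge1$ and $\sum_jt_j\lesssim\delta^{2/3}$. In both cases the sum is $o(\delta^{1/(2s+1)})$. The third holds because each term equals $\delta^2/(64L)$. For the fourth,
\[
\sum_j\eta_jr_j^p=\tfrac14\,\delta^{2/3}L^{1/3-p/2}\sum_{j\in\mathcal J}2^{js(p_s-p)} .
\]
In the three cases this has order $\delta^{ps/(2s+1)}$, $\delta^{2/3}L^{(2s-1)/(3s)}$ and $\delta^{2/3}$, as required.

Apply Lemma~\ref{lem:pair} with $(K_j,r_j,\eta_j)$ on the block of coordinates $2^j\le k<2^{j+1}$. Call the resulting functions $f_{j0},f_{j1}$, their difference $\Delta_j$, and the event in (b) $E_j$. Set
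\begin{align*}
F(x,v)&=\sum_{j\in\mathcal J}\max\Big\{f_{j0},\ f_{j1},\ \tfrac12(f_{j0}+f_{j1}+t_jv)\Big\}\\
&=\tfrac12\sum_{j\in\mathcal J}\Big(f_{j0}+f_{j1}+\max\{|\Delta_j|,t_jv\}\Big).
\end{align*}

(i) Each of the three branches becomes convex in $(x,v)$ when half the squared norm of its block is added, and the blocks are disjoint. Also $F_v=\frac12\sum_jt_j\one\{|\Delta_j|\le t_jv\}$, so the bound on $F_v$ follows from \eqref{eq:params}.

(ii) The $j$th summand is $\sqrt2\,r_j$-Lipschitz in $x$. Its block contributes at most $2^{2s(j+1)}\cdot2r_j^2=2^{2s+1}/L$.

(iii) The events $\{|\Delta_j|\le t_jv\}$ are independent, with probabilities $q_j\le C\eta_j(1+v^2)$. By the Cauchy--Schwarz inequality and \eqref{eq:params},
\[
4\|F_v\|_2^2\le\sum_jt_j^2q_j+\Big(\sum_jt_jq_j\Big)^2
\le\Big(\sum_jt_j^2q_j\Big)\Big(1+\sum_jq_j\Big)\le C\delta^2(1+v^4).
\]

(iv) On $E_j$ we have $t_jv<|\Delta_j|<t_jv'$. The $j$th blocks of the two gradients then differ by $\pm\frac12\nabla\Delta_j$, which has length at least $r_j/2$. The $r_j$ decrease geometrically, so
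\[
|\nabla_xF(x,v)-\nabla_xF(x,v')|^p\ge2^{-p}\max_jr_j^p\one_{E_j}\ge2^{-p}(1-2^{-sp})\sum_jr_j^p\one_{E_j}.
\]
Take expectations, and use $\gamma(E_j)\ge c\eta_j$ and \eqref{eq:params}.
\end{proof}

\section{Proofs of the stability lower bounds}
\label{sup:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bound is Corollary~\ref{cor:stab}. The supremum is nondecreasing in $\delta$, and $\omega(\delta/C)\asymp\omega(\delta)$. It therefore suffices to find, for small $\delta$, two maps at distance at least $c\omega(\delta)$ whose targets are within $C\delta$.

Take $F$ from Proposition~\ref{prop:switch} and write $y=z_1$. For $0<\beta\le1$ put
\[
h(y)=\tfrac12(|y|-\beta)_+^2-\tfrac12y^2,\qquad
g(a)=\max\{|a|,\tfrac12+\tfrac a4\},
\]
and
\begin{equation}
\label{eq:pm}
\phi^\pm(z)=h(y)+\beta^2F\big(x,g(\pm y/\beta)\big),\qquad T^\pm=I+\nabla\phi^\pm .
\end{equation}
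The functions $h+y^2/2$ and $g$ are convex, and $F+|x|^2/2$ is convex and nondecreasing in $v$. Hence $\phi^\pm$ are $1$-convex. Since $|h'|\le\beta$, $|g'|\le1$ and $F_v\le1$, property (ii) gives
\begin{equation}
\label{eq:pointwise}
\sum_kk^{2s}(\partial_k\phi^\pm)^2\le4\beta^2+2^{2s+1}\beta^4\le B^2
\end{equation}
almost everywhere, for a small constant $\beta$. Thus $T^\pm\in\mathcal T^s_\infty(B)\subset\cT$.

Let $\iota$ reverse the sign of $y$ when $|y|<\beta$ and be the identity otherwise. It preserves $\gamma$, so $(T^+,T^-\circ\iota)$ is a coupling of the targets. For $|y|>\beta$ both values $g(\pm y/\beta)$ equal $|y|/\beta$, and $T^+=T^-\circ\iota$. For $|y|<\beta$ we have $y+h'(y)=0$. There $T^+$ and $T^-\circ\iota$ agree in all coordinates but the first, in which they equal
\[
\pm\beta\,g'(y/\beta)\,F_v\big(x,g(y/\beta)\big)
\]
almost everywhere. Since $0\le g\le1$ on $[-1,1]$, property (iii) gives
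\begin{equation}
\label{eq:coupling}
W_2(T^+_\#\gamma,T^-_\#\gamma)\le2\sup_{0\le v\le1}\|F_v(\cdot,v)\|_2\le C\delta .
\end{equation}
For $a\in(\frac14,\frac7{16})$ we have $g(a)\ge\frac9{16}$ and $g(-a)\le\frac7{16}$. The variable $y/\beta$ lies in this interval with constant probability. Property (iv) then gives $\|T^+-T^-\|_p\ge c\omega(\delta)$.

For the last assertion, replace $\phi^\pm$ by $z\mapsto\E\,\phi^\pm(az+\sqrt{1-a^2}\,Z)$ with $Z\sim\gamma$ and $0<a<1$. These functions are smooth and depend on $n$ coordinates. They satisfy \eqref{eq:pointwise} by Jensen's inequality, and their Hessians are at least $-a^2I$. Their maps are thus diffeomorphisms of $\R^n$, and their targets are equivalent to $\gamma$. As $a\uparrow1$ the maps converge to $T^\pm$ in $L^2$, so both estimates persist up to a factor of two.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
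Let $\Psi(a)=\gamma_1((a,\infty))$. For $\rho\ge1$ and $x=z_2$, use in \eqref{eq:pm} the convex function
\[
F(x,v)=c_1\Psi(\rho)^{-1/2}(x-\rho+v/\rho)_+ ,
\]
with $\beta=\min\{1,B/2\}$. The Gaussian hazard rate satisfies $\varrho(a)/\Psi(a)\le1+a_+$, so $\Psi(\rho-v/\rho)\le e^{2v}\Psi(\rho)$ for $v\ge0$. Hence
\[
\|\partial_xF(\cdot,v)\|_2\le c_1e^v,\qquad\|F_v(\cdot,v)\|_2\le c_1e^v/\rho .
\]
Since $\E e^{2g(y/\beta)}<\infty$, we can fix $c_1>0$, independent of $\rho$, so that $T^\pm\in\mathcal T^s_2(B)$. The first inequality in \eqref{eq:coupling} still holds, and it shows that the targets are within $2ec_1/\rho$. For $v\le\frac7{16}$ and $v'\ge\frac9{16}$,
\[
\|\partial_xF(\cdot,v)-\partial_xF(\cdot,v')\|_2^2\ge\frac{c_1^2\varrho(\rho)}{8\rho\Psi(\rho)}\ge\frac{c_1^2}8 .
\]
As before, $\|T^+-T^-\|_2\ge c$. Now let $\rho\to\infty$.
\end{proof}

\section{Proof of the minimax rate}
\label{sup:minimax}

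\subsection{Upper bound in Theorem~\ref{thm:minimax}}

We use minimum-distance selection from a net, as in \citet{Yat85}, with median-of-means estimates under a low moment, as in \citet{BCL13}.

\begin{proof}
\emph{A net for the class.} For $R,\theta>0$,
\[
\#\{\alpha:w_s(\alpha)\le R\}\le e^{\theta R}\prod_{k\ge1}\big(1-e^{-\theta k^{2s}}\big)^{-1}\le\exp\big(\theta R+C\theta^{-1/(2s)}\big).
\]
The second step compares the logarithm of the product with $-\int_0^\infty\log(1-e^{-\theta a^{2s}})\,da$. At $\theta=R^{-2s/(2s+1)}$ the bound is $\exp(CR^{1/(2s+1)})$. Take $R=(c\log N)^{2s+1}$, with $c$ so small that the count is at most $N^{1/4}$. Put $\delta=BR^{-1/2}\asymp(\log N)^{-s-1/2}$.

By \eqref{eq:hermite}, a centered potential of the class has norm at most $B$, and it is within $\delta$ of its projection onto the span of these Hermite polynomials. If a family of such potentials is $3\delta$-separated in $L^2$, the projections are $\delta$-separated. A volume comparison bounds the size $M$ of the family by $(1+2\sqrt R)^{N^{1/4}}$, so $\log M\le N^{1/3}$ for large $N$. Choose a maximal family, with gradients $u^{(1)},\dots,u^{(M)}$. By Theorem~\ref{thm:rp}, the displacement $u$ of every map in the class is within $\epsilon:=C\omega(\delta)$ of one of them in $L^p$.

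\emph{A moment bound.} There is $m'>p$ such that $\|u\|_{m'}\le C$ over the class. For $p<2$ take $m'=2$. For $p=2$ take $1/m'=(1-a)/2+a/m$ with $a>0$ small. Minkowski's inequality, interpolation and H\"older's inequality give
\[
\|u\|_{m'}^2\le\sum_k\|u_k\|_{m'}^2\le B^{2a}\sum_k\|u_k\|_2^{2(1-a)}\le B^2\Big(\sum_kk^{-2s(1-a)/a}\Big)^a<\infty .
\]

\emph{Selection.} Let $p'$ be the exponent conjugate to $p$. For each pair $j,l\le M$ choose an $\mathcal H$-valued function $V_{jl}$ with
\[
\|V_{jl}\|_{p'}\le1,\qquad\E\langle V_{jl},u^{(j)}-u^{(l)}\rangle=\|u^{(j)}-u^{(l)}\|_p .
\]
For an observation $(Z,Y)$, the series $\sum_kV_{jl,k}(Z)(Y_k-Z_k)$ converges almost surely. It equals $\langle V_{jl},u\rangle(Z)$ plus a conditionally centered Gaussian variable of variance $\sigma^2|V_{jl}(Z)|^2$. Its mean is $b_{jl}:=\E\langle V_{jl},u\rangle$. Its $L^q$ norm is at most $C$, where $q=\min\{2,(1/p'+1/m')^{-1}\}>1$.

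Form $\lfloor\sqrt N\rfloor$ disjoint groups of $\lfloor\sqrt N\rfloor$ observations, and let $\hat b_{jl}$ be a median of the group averages of this statistic. Independent centered variables satisfy $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$ for $1\le q\le2$ \citep{vBE65}. Each average is therefore within $\zeta:=CN^{-(1-1/q)/2}$ of $b_{jl}$ with probability at least $\frac34$. By Hoeffding's inequality and a union bound, $\max_{j,l}|\hat b_{jl}-b_{jl}|\le\zeta$ outside an event of probability at most $M^2e^{-\lfloor\sqrt N\rfloor/8}$.

Let $\hat u$ minimize $\max_{j,l}|\E\langle V_{jl},u^{(i)}\rangle-\hat b_{jl}|$ over the net, and put $\widehat T=I+\hat u$. Let $u^*$ be a net element within $\epsilon$ of $u$. On the good event the criterion is at most $\epsilon+\zeta$ at $u^*$, and hence at $\hat u$. The test function of this pair gives $\|\hat u-u^*\|_p\le2(\epsilon+\zeta)$. The loss never exceeds $2B$, so
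\[
\E_T\|\widehat T-T\|_p\le3\epsilon+2\zeta+2BM^2e^{-\lfloor\sqrt N\rfloor/8}\lesssim\omega(\delta).\qedhere
\]
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:minimax}}

\begin{proof}
Let $D=\lceil2\log(2N)\rceil$ and $\delta=D^{-s-1/2}$, and take $F$ from Proposition~\ref{prop:switch}. For large $N$ we have $n\le2\sqrt D\le D$ and $F_v\le D^{-1/2}\le\frac1{16}$. Write $y=(z_{D+1},\dots,z_{2D})$.

\emph{A random map.} Let $\Pi$ be a homogeneous Poisson process on $\R^D$ with one expected point in a ball of radius $\rho=\sqrt D/4$. For $0<\beta\le1$ define
\[
g_\Pi(y)=\big(\tfrac D2-8\dist(y,\Pi)^2\big)_+,\qquad
\phi_\Pi=\beta F(x,g_\Pi(y)),\qquad T_\Pi=I+\nabla\phi_\Pi .
\]
The function $g_\Pi$ is $4\sqrt D$-Lipschitz, and $g_\Pi+8|y|^2$ is convex. Its value and gradient at $y$ depend only on the points of $\Pi$ within distance $\rho$ of $y$. For $0\le v\le D/2$,
\[
\Prob(g_\Pi(y)>v)=1-\exp\big(-(1-2v/D)^{D/2}\big)\le e^{-v}.
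\]
It follows that $\E g_\Pi(y)^4\le24$ and, by Bernoulli's inequality,
\begin{equation}
\label{eq:third}
\Prob(g_\Pi(y)=0)=e^{-1}>\tfrac13,\qquad
\Prob(g_\Pi(y)\ge\tfrac9{16})\ge1-e^{-7/16}>\tfrac13 .
\end{equation}

By (i), $F+|x|^2/2$ is a supremum of affine functions $\ell(x)+bv$ with $0\le b\le\frac1{16}$. For these $b$ the function $bg_\Pi+|y|^2/2$ is convex. Hence $\phi_\Pi$ is $1$-convex. Also $|\nabla_y\phi_\Pi|\le4\beta\sqrt D\,F_v(x,g_\Pi(y))\le4\beta$. By (ii) and (iii),
\[
\|T_\Pi\|_{\mathcal W^s}^2\le\beta^2\Big(2^{2s+1}+C(2D)^{2s}D\delta^2\int(1+g_\Pi^4)\,d\gamma_D\Big).
\]
Here $D^{2s+1}\delta^2=1$. By Markov's inequality, the event $\Omega=\{\int g_\Pi^4\,d\gamma_D\le288\}$ has probability at least $\frac{11}{12}$. Fix a constant $\beta$ so small that $T_\Pi\in\mathcal T^s_\infty(B)$ on $\Omega$.

\emph{Reduction to prediction.} Generate the data from $T_\Pi$ and let $\widehat T$ be any estimator. For fixed $y$, let $\|\cdot\|_{p,y}$ be the $L^p$ norm in the remaining coordinates. Let $\hat u_x$ denote the coordinates $2,\dots,n$ of $\widehat T-I$. Put $a=\frac12c\beta\omega(\delta)$, with $c$ from (iv). Call $y$ \emph{low} if $\|\hat u_x-\beta\nabla_xF(\cdot,0)\|_{p,y}<a$. Call $y$ \emph{missed} if it is low and $g_\Pi(y)\ge\frac9{16}$, or if it is not low and $g_\Pi(y)=0$. At a missed point, (iv) and the triangle inequality give $\|\widehat T-T_\Pi\|_{p,y}\ge a$. Since $p\ge1$,
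\begin{equation}
\label{eq:missed}
\|\widehat T-T_\Pi\|_p\ge a\,\gamma_D(y\text{ is missed}).
\end{equation}

Now draw $y\sim\gamma_D$ independently, and let $y^{(i)}$ be the corresponding block of $Z^{(i)}$. The Chernoff bound gives
\[
\Prob(|y-y^{(i)}|\le2\rho)=\Prob(\chi^2_D\le D/8)\le(e^{7/8}/8)^{D/2}\le e^{-D/2}\le\frac1{2N}.
\]
With probability at least $\frac12$, then, $y$ is farther than $2\rho$ from every $y^{(i)}$. Condition on $y$, the design and the noise, and suppose that this is so. The data and $g_\Pi(y)$ depend on $\Pi$ through disjoint regions, so they are independent. Whether $y$ is low is determined by the data, and \eqref{eq:third} shows that $y$ is missed with conditional probability at least $\frac13$. Thus the probability that $y$ is missed and $\Omega$ occurs is at least $\frac16-\frac1{12}$. By \eqref{eq:missed},
\[
\sup_{T\in\cT}\E_T\|\widehat T-T\|_p\ge\E\big[\|\widehat T-T_\Pi\|_p;\ \Omega\big]\ge\frac a{12}\asymp\omega\big((\log N)^{-s-1/2}\big).\qedhere
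\]
\end{proof}

\section{Proof of Proposition~\ref{prop:fisher}}
\label{sup:fisher}

\begin{proof}
The logarithmic Sobolev and Talagrand inequalities give $W_2(\gamma,\pi)<\infty$, so $T=I+\nabla\phi$ is a transport map. Write $\mathcal I_k=\int(\partial_k\log f)^2d\pi$.

Adjoin an independent standard Gaussian coordinate $z_0$, on which $\phi$ and $f$ do not depend, and keep the symbol $\gamma$ for the enlarged product. Let $R_\theta$ be the rotation that replaces $(z_k,z_0)$ by
\[
(a,b)=(z_k\cos\theta+z_0\sin\theta,\ z_0\cos\theta-z_k\sin\theta).
\]
The potential $\phi\circ R_\theta$ is $1$-convex. Its map $R_\theta^{-1}\circ T\circ R_\theta$ has target $\pi_\theta=(f\circ R_\theta)\gamma$.

The law of the coordinates other than $z_k,z_0$ is the same under every $\pi_\theta$. Fix these coordinates, and regard $f$ as a function of one variable. The density of $\pi_\theta$ in the plane is then $q_\theta=f(a)\varrho(a)\varrho(b)$, and $\partial_\theta q_\theta=bf'(a)\varrho(a)\varrho(b)$. Let $v_\theta$ be $f'(a)/f(a)$ times the unit vector in the $b$ direction, and zero where $f(a)=0$. Then
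\[
\partial_\theta q_\theta+\operatorname{div}(q_\theta v_\theta)=0,
\qquad
\int|v_\theta|^2q_\theta=\int_{\{f>0\}}\frac{(f')^2}f\,d\gamma_1 .
\]
The $W_2$ length of a solution of the continuity equation is at most the integral of the $L^2$ norm of its velocity \citep[Theorem~8.3.1]{AGS08}. The cost of transporting $q_0$ to $q_\theta$ is thus at most $\theta^2$ times the last integral. Integrating over the fixed coordinates gives $W_2(\pi_0,\pi_\theta)^2\le\theta^2\mathcal I_k$.

Mehler's formula and Lemma~\ref{lem:pot} now give
\[
2\sum_\alpha c_\alpha^2(1-\cos^{\alpha_k}\theta)=\|\phi\circ R_\theta-\phi\|_2^2\le\theta^2\mathcal I_k .
\]
Divide by $\theta^2$ and let $\theta\to0$. By Fatou's lemma and \eqref{eq:hermite}, $\|u_k\|_2^2=\sum_\alpha c_\alpha^2\alpha_k\le\mathcal I_k$.
\end{proof}

\end{document}
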